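# Optimal control for nonlinear differential-algebraic equations with singular points of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive necessary conditions for smooth optimal solutions of control problems governed by unstructured nonlinear differential-algebraic equations (DAEs) with $C^\infty$ data. The constant rank conditions of the strangeness index theory are replaced by a strictly weaker hypothesis. The formal adjoint must be of finite type, and along the optimal solution it must be reducible to an explicit differential equation by differentiation. The ranks may then change along the solution, and the optimality system is stated in the original data. For restricted controls and piecewise smooth optimal processes we prove a maximum principle, which also requires a suitable state manifold at the breakpoints and at the times of comparison. If the DAE and the optimal solution are real analytic, the rank conditions at a single time imply a Fritz John rule whose multiplier is an analytic functional. Polynomial examples show that neither part of the hypothesis can be omitted and that the analytic functional cannot in general be a distribution.

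**Keywords** Differential-algebraic equation · Optimal control · Singular point · Formal adjoint · Maximum principle · Nash–Moser theorem

## 1 Introduction

We consider the problem

$$\mathcal J(z)=\mathcal M(z(\underline t),z(\bar t))+\int_{\underline t}^{\bar t}\mathcal K(t,z(t))\,dt=\min!\tag{1}$$

on a fixed interval $\mathbb I=[\underline t,\bar t]$, constrained by the DAE

$$F(t,z,\dot z)=0\tag{2}$$

and the boundary condition

$$h(z(\underline t),z(\bar t))=0.\tag{3}$$

The vector $z(t)\in\mathbb R^N$ collects states and controls, and $F$ and $h$ take values in $\mathbb R^m$ and $\mathbb R^q$. All data are smooth, which always means $C^\infty$.

Necessary conditions are known for semi-explicit systems of index one [18] and for structured systems of higher index [8, 16, 20]. Implicit systems have been treated under regularity or calmness conditions on the pointwise constraint [5, 6, 13]. For unstructured systems of arbitrary index, the basic results are Theorems 18 and 20 of Kunkel and Mehrmann [11]. Their paper [12] relates the multipliers of linear-quadratic problems to the formal adjoint.

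The approach of [11] needs several ranks to be constant near the whole optimal solution, as does the general theory surveyed in [17]. It yields conditions for an implicitly defined reduced problem. The rank conditions already fail for a vehicle with prescribed lateral position whenever the lateral motion reverses (Example 13). Recently, Euler–Lagrange equations were obtained by computing in differential fields [7]. This involves division by functions that may vanish along the solution, and such zeros are our main concern.

We replace the rank conditions by Hypothesis 3. Its first part, called finite type, requires that the adjoint equation can be solved for a highest derivative, up to a scalar factor with zeros of finite order. Its second part concerns only the linearization along the optimal solution. We prove the following.

- The rank conditions of [11] imply Hypothesis 3 (Theorem 4). Hypothesis 3 can hold even if they fail at every time.
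- Under Hypothesis 3, a smooth local minimizer satisfies an optimality system in the original data, with an adjoint function that is smooth across the singular points (Theorem 9).
- A maximum principle holds for piecewise smooth optimal processes, under the additional assumptions on state manifolds stated in Theorem 11.
- If $F$ and the minimizer are analytic, the rank conditions at one time suffice for a Fritz John rule with an analytic functional as multiplier (Theorem 12).

The price is smoothness of the optimal solution, at least piecewise. The reduced problems in [11] allow continuous or piecewise continuous controls.

Inverting an underdetermined operator through its adjoint and then applying the Nash–Moser theorem is an idea of Gromov [9, Sect. 2.3]. The main new step is Theorem 5, which removes the zeros of the scalar factor simultaneously for all nearby solutions.

Section 2 collects notation and tools. Section 3 analyzes the hypothesis, Sect. 4 contains the necessary conditions, and Sect. 5 gives examples and counterexamples. We conclude in Sect. 6.

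## 2 Preliminaries

### 2.1 Notation

We regard $t,z,\dot z,\dots$ as independent variables and write $D$ for the total time derivative. The derivative array is $F_\ell=(F,DF,\dots,D^\ell F)$, and $\mathbb L_\ell$ is its zero set. Its Jacobians are written as in $F_{\ell;z}$.

Fix a smooth solution $z^*$ of (2). The *base point* over $t_0$ is $(t_0,z^*(t_0),\dot z^*(t_0),\dots)$, and these points form the *path* of $z^*$. A *jet function* at $t_0$ is the germ at the base point of a smooth function of finitely many of the variables. We write $f\equiv0$ if $f=c^TF_\ell$ for some $\ell$ and some vector $c$ of jet functions.

An *operator* is a finite sum $P=\sum A_j\partial^j$ with matrices $A_j$ of jet functions. Operators are composed by the rule $\partial f=f\partial+Df$, and the formal adjoint is $P^\dagger=\sum(-\partial)^jA_j^T$. Congruence is understood coefficientwise and is preserved by composition and adjoints. An operator is *monic* if it equals $\partial^kI$ plus terms of lower order, for some $k\ge0$. Inserting a function $z$ into the coefficients is denoted by $P[z]$.

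The linearization of (2) and its adjoint are

$$L=F_{\dot z}\partial+F_z,\qquad L^\dagger=-\partial F_{\dot z}^T+F_z^T.$$

The Jacobian $F_{\ell;z,\dots,z^{(\ell+1)}}$ is the coefficient matrix of the stack $(L,\partial L,\dots,\partial^\ell L)$. If it has full row rank at the base point, we say that $F_\ell$ has *full rank*. In that case every jet function of $t,z,\dots,z^{(\ell+1)}$ that vanishes on $\mathbb L_\ell$ is congruent to zero.

### 2.2 DAE theory

The following is the local form of Hypothesis 3 of [11] without redundant equations, as it is used in [11, Sect. 3.2].

**Definition 1** A time $t_0$ is *regular* if there are integers $\mu$, $a$ and $d=m-a$ such that, on $\mathbb L_\mu$ near the base point,

$$\operatorname{rank}M=(\mu+1)m-a,\qquad \operatorname{rank}C=a,\qquad \operatorname{rank}F_{\dot z}T_2=d.$$

Here $M=F_{\mu;\dot z,\dots,z^{(\mu+1)}}$ and $C=Z_2^TF_{\mu;z}$. The columns of $Z_2$ and $T_2$ are bases of the kernels of $M^T$ and $C$, respectively.

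The first two conditions imply that $F_\mu$ has full rank.

### 2.3 Two tools from analysis

We use Hamilton's implicit function theorem with quadratic error [10, Theorem III.3.3.1] in the form given in [1, Theorem 5.1].

**Theorem 2** *Let $\mathcal F$ be a smooth tame map between tame Fréchet spaces, defined near a zero $z^*$. Suppose that there are smooth tame maps $R(z)g$, linear in $g$, and $\mathcal Q(z)\{g_1,g_2\}$, bilinear in $g_1,g_2$, with*

$$\mathcal F'(z)R(z)g=g+\mathcal Q(z)\{\mathcal F(z),g\}.$$

*Then there is a smooth map $\Gamma$ from a neighborhood of $0$ in $\ker\mathcal F'(z^*)$ to $\mathcal F^{-1}(0)$ with $\Gamma(0)=z^*$ and $\Gamma'(0)\zeta=\zeta$.*

The space $C^\infty(\mathbb I,\mathbb R^N)$ is tame. Nonlinear differential operators are smooth tame maps, and so is the solution of a linear initial value problem as a function of its coefficients and right-hand side [10, Part II].

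We also use Malgrange's division theorem [14, Chap. V]. Let $\delta(\xi,\tau)$ be a smooth germ at $(\xi_0,0)$ such that $\delta(\xi_0,\cdot)$ vanishes at $0$ to the exact order $r$. Then every smooth germ at $(\xi_0,0)$ has the form $y(\xi,\tau)\delta(\xi,\tau)+\sum_{i<r}c_i(\xi)\tau^i$ with smooth germs $y$ and $c_i$.

## 3 A hypothesis on the formal adjoint

**Hypothesis 3** The following properties hold at every $t_0\in\mathbb I$.

1. (*Finite type*) There are an operator $P$, an integer $k\ge0$ and a scalar jet function $\delta$ with
$$PL^\dagger\equiv\delta\,\partial^kI+\text{terms of lower order},\tag{4}$$
and $\delta[z^*]$ vanishes at $t_0$ to a finite order $r\ge0$.
2. There is an operator $P_0$ with coefficients depending only on $t$ such that $P_0L^\dagger[z^*]$ is monic near $t_0$.

Part 2 says that differentiation turns the linear equation $L^\dagger[z^*]\lambda=g$ into an explicit differential equation. This is the idea of Campbell's completions [3] and of left regularizing operators [4], applied to the adjoint.

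### 3.1 Regular times

**Theorem 4** *At a regular time $t_0$ there are an operator $Q$ and a matrix $B$ with $LQ\equiv\partial+B$. Hence both parts of Hypothesis 3 hold there, with $\delta=1$. For $t$ near $t_0$, the values $\zeta(t)$ of the local solutions of $L[z^*]\zeta=0$ form the range of $T_2[z^*](t)$.*

*Proof* Suppose that a matrix $G$ has constant rank on $\mathbb L_\mu$. Gaussian elimination gives an invertible matrix with block rows $W_1,W_2$ such that $W_1G$ is right invertible and $W_2G\equiv0$. Every row $w$ with $wG\equiv0$ is then congruent to a combination of the rows of $W_2$.

We apply this to $M$ to define $Z_2$, and hence $C$ and $T_2$, in a full neighborhood of the base point. We then apply it to $ET_2$, where $E=F_{\dot z}$, and call the resulting matrix $W$, with block rows $W_1,W_2$.

The operator $Z=Z_2^T[I\ \ \partial I\ \cdots\ \partial^\mu I]^T$ satisfies $ZL\equiv C$. If $w$ has order at most $\mu$ and $wL$ is congruent to an operator of order zero, then the coefficients of $w$ annihilate $M$ up to congruence. Therefore $wL\equiv\beta C$ for some matrix $\beta$.

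Write $Z=\sum_{j\le\mu}\partial^jY_j$ and put $Z^{[j]}=\sum_{i\ge j}\partial^{i-j}Y_i$, so that $Z^{[j]}=Y_j+\partial Z^{[j+1]}$. If $Z^{[j]}L$ is congruent to an operator of order zero, comparison of coefficients gives $Z^{[j+1]}L\equiv-Y_jE$. By induction this holds for all $j$. The preceding paragraph now gives $Y_jET_2\equiv0$. Hence $Z\equiv HW_2$ for an $a\times a$ operator $H$.

Choose an invertible $T$ with $\begin{bmatrix}W_1E\\ C\end{bmatrix}T=[I_m\ \ 0]$. Then

$$WLT\equiv\begin{bmatrix}\partial+A_{11}&A_{12}&A_{13}\\ A_{21}&V&A_{23}\end{bmatrix},\qquad H[A_{21}\ \ V\ \ A_{23}]\equiv[0\ \ I\ \ 0],\tag{5}$$

where the $A_{ij}$ are matrices and $V$ has order at most one.

We claim that $VH\equiv I$. Taylor expansion along $z^*$ maps $H$ and $V$ to matrices $\bar H,\bar V$ over $\mathbb R[[t-t_0]][\partial]$ with $\bar H\bar V=I$. This ring is a Noetherian domain and thus embeds in a skew field, so $\bar V\bar H=I$. In particular, $\bar V$ is surjective on formal power series. The coefficient matrix of $(V,\partial V,\dots,\partial^jV)$ therefore has full row rank at the base point for every $j$. Consequently $XV\equiv0$ implies $X\equiv0$, and $X=I-VH$ gives the claim.

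It follows that $A_{21}\equiv0$ and $A_{23}\equiv0$. By division with the monic operator $\partial+A_{11}$, choose $X$ such that $(\partial+A_{11})X+A_{12}H\partial$ has order zero. Then

$$Q=T\begin{bmatrix}I&X\\0&H\partial\\0&0\end{bmatrix}W$$

satisfies $LQ\equiv\partial+B$. We may take $P=-Q^\dagger$ and $P_0=P[z^*]$.

Finally, (5) shows that the local solutions of $L[z^*]\zeta=0$ are $\zeta=T(\zeta_1,0,\zeta_3)$ with $\dot\zeta_1+A_{11}\zeta_1+A_{13}\zeta_3=0$. Their values fill $\ker C$. □

### 3.2 Singular times

For $z$ near $z^*$, the operator $P_0L^\dagger[z]$ may contain small terms of higher order, so it is a singular perturbation of a monic operator. Finite type allows us to remove these terms. The proof uses a formal version of the division of microdifferential operators [21].

**Theorem 5** *Let part 1 of Hypothesis 3 hold at $t_0$. If $r>0$, assume in addition that either*

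*(i) part 2 holds at $t_0$, or*

*(ii) $k=0$ and $F_{r-1}$ has full rank at $t_0$.*

*Then there is an operator $\bar P$ such that $\bar PL^\dagger$ is congruent at $t_0$ to a monic operator. In particular, part 2 also holds in case (ii).*

*Proof* For $r=0$ we divide by $\delta$. Let $r>0$, and let $S_1$ be the right-hand side of (4).

In case (i), multiply $P$ or $P_0$ by a power of $\partial$ so that both parts have the same order $k$. Put $S_2=P_0L^\dagger$. This operator has order at most $k+\kappa$ for some $\kappa\ge1$. It differs from a monic operator of order $k$ by one whose coefficients vanish along $z^*$. In case (ii), put $S_2=L^\dagger$ and $\kappa=1$.

It suffices to find a monic operator $\bar P_1S_1+\bar P_2S_2$. Set $n=mr$ and $s=(2n+1)\kappa$.

*Step 1: Freezing the coefficients.* The coefficients of $S_1,S_2$ and their total derivatives up to order $s$ involve finitely many variables. Let $\mathcal A$ be the ring of smooth germs in these variables at the base point, and let $\mathfrak m$ be its maximal ideal. Let $\mathcal B$ be the corresponding ring with one more variable $\tau$, near $\tau=0$.

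Replace each coefficient $f$ of $S_i$ by

$$\tilde f=\sum_{j\le s}(D^jf)\,\tau^j/j!,$$

and replace $\partial$ by $\partial_\tau$. Call the result $\tilde S_i$. The elements of $\mathcal A$ commute with $\partial_\tau$.

Let $\Psi_j$ denote the formal series $\sum_{i\le j}B_i\partial_\tau^i$ with matrices $B_i$ over $\mathcal B$, negative powers included. They are multiplied by the Leibniz rule $\partial_\tau^if=\sum_{\nu\ge0}\binom i\nu f^{(\nu)}\partial_\tau^{i-\nu}$. The scalar series with coefficients in $\mathcal A$ form a commutative ring $\mathcal C$. Put $\hat S_i=\partial_\tau^{-k}\tilde S_i$. Then $\hat S_1\in\tilde\delta I+\Psi_{-1}$ and $\hat S_2\in\Psi_\kappa$.

*Step 2: Division.* Let $b$ be the $n\times m$ matrix with block rows $I,\tau I,\dots,\tau^{r-1}I$. Every row $f\in\Psi_j$ of length $m$ can be written as

$$f=cb+y\hat S_1,\qquad c,y\in\Psi_j,\qquad c\text{ with entries in }\mathcal C.\tag{6}$$

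Indeed, Malgrange's theorem writes the coefficient of $\partial_\tau^j$ as $c_jb+y_j\tilde\delta$ with $c_j$ over $\mathcal A$. Subtracting $\partial_\tau^j(c_jb+y_j\hat S_1)$ lowers the order, and we iterate.

We next find a polynomial matrix $\Phi(\tau)$ with

$$\Phi\hat S_2=Gb+Y\hat S_1,\qquad G,Y\in\Psi_\kappa,\qquad G\in\mathcal C^{n,n},\tag{7}$$

such that the coefficient $\chi_0$ of $\partial_\tau^0$ in $\chi=\det G$ is a unit of $\mathcal A$.

In case (i), we have $\hat S_2\in I+\Psi_{-1}+\sum_\nu a_\nu\Psi_\kappa$ with finitely many $a_\nu\in\mathfrak m$. Take $\Phi=b$ and divide the summands separately. Modulo $\mathfrak m$ we obtain $G\in I+\Psi_{-1}$, so $\chi_0\in1+\mathfrak m$.

In case (ii), the full rank of $F_{r-1}$ lets us choose $\Phi$ with $L[z^*]\Phi^T=b^T+O(\tau^r)$, where $\tau=t-t_0$. Write $\Phi\hat S_2=B_0+\partial_\tau B_1$. Since $s\ge r$, the polynomial matrix $B_0$ equals $b+O(\tau^r)$ at the base point. As $\tau^r\in\tilde\delta\mathcal B+\mathfrak m\mathcal B$, the entries of $B_0-b$ lie in this ideal. Dividing $B_0$ and $B_1$ by $\hat S_1=\tilde\delta I$ gives $G=G_0+\partial_\tau G_1$ with $G_0=I$ modulo $\mathfrak m$. Again $\chi_0\in1+\mathfrak m$.

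*Step 3: Removing the positive powers.* Let $\mathfrak J_j$ be the set of rows $P_1\hat S_1+P_2\hat S_2$ with $P_1,P_2\in\Psi_j$. Let $\mathfrak a_j$ be the set of $\psi\in\mathcal C$ such that $\psi f\in\mathfrak J_j$ for all rows $f\in\Psi_0$.

Multiplying (7) by the adjugate of $G$ shows that the rows of $\chi b$ lie in $\mathfrak J_{n\kappa}$. For $f\in\Psi_0$, (6) gives $\chi f=c\chi b+\chi y\hat S_1$. Hence $\chi\in\mathfrak a_{n\kappa}$.

Both $\Psi_0$ and $\mathfrak J_j$ are invariant under left multiplication by $\tau$. If $\psi=\sum\psi_i\partial_\tau^i$ belongs to $\mathfrak a_j$, it follows that

$$\vartheta\psi:=\partial_\tau(\psi\tau-\tau\psi)=\sum_i i\,\psi_i\partial_\tau^i\in\mathfrak a_{j+1}.$$

Therefore

$$\psi=\chi_0^{-1}\prod_{i=1}^{n\kappa}(1-\vartheta/i)\,\chi$$

belongs to $\mathfrak a_{2n\kappa}$ and to $1+\Psi_{-1}$. Thus $\psi I=P_1\hat S_1+P_2\hat S_2$ with $P_i\in\Psi_{2n\kappa}$.

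*Step 4: Returning to differential operators.* We have shown that

$$\sum_{i=1}^2\big(\partial_\tau^{k+\kappa}P_i\partial_\tau^{-k}\big)\tilde S_i\in\partial_\tau^{k+\kappa}I+\Psi_{k+\kappa-1}.$$

The factors in parentheses have order at most $s$. Deleting their negative powers changes the sum by an element of $\Psi_{k+\kappa-1}$. We obtain differential operators $\tilde P_i$ of order at most $s$ for which $\sum\tilde P_i\tilde S_i$ is monic.

Let $\bar P_i$ be the operator whose coefficients are those of $\tilde P_i$ at $\tau=0$. The products $\tilde P_i\tilde S_i$ involve only derivatives $\tilde f^{(j)}$ with $j\le s$, and these equal $D^jf$ at $\tau=0$. Hence $\sum\bar P_iS_i$ has the same coefficients as $\sum\tilde P_i\tilde S_i$ at $\tau=0$, and it is monic. □

### 3.3 Criteria for finite type

The first criterion uses the system Jacobian of Pryce [19], which we allow to lose rank. It applies, for instance, to Hessenberg systems of any size.

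**Lemma 6** *Let $c_i,d_j\ge0$ be integers such that the entry $L_{ij}$ has order at most $d_j-c_i$ and vanishes if $d_j<c_i$. Let $J_{ij}$ be its coefficient of $\partial^{d_j-c_i}$. If an $m\times m$ minor $\delta$ of $J$ vanishes along $z^*$ to at most finite order at $t_0$, then part 1 of Hypothesis 3 holds at $t_0$.*

*Proof* Choose $k$ larger than all $c_i,d_j$. Let $\mathcal S$ be the module over the jet functions spanned by all derivatives of the components of $L^\dagger\lambda$ and by the $\lambda_i^{(\nu)}$ with $\nu<k-c_i$. Modulo the latter terms,

$$(-\partial)^{k-d_j}(L^\dagger\lambda)_j=\sum_iJ_{ij}(-\partial)^{k-c_i}\lambda_i.$$

Cramer's rule gives $\delta\partial\mathcal S\subseteq\mathcal S$, and induction gives $\delta^k\partial^k\mathcal S\subseteq\mathcal S$. Since $\lambda_i\in\mathcal S$, this is (4) with $\delta^k$ in place of $\delta$. □

For analytic data no structure is needed.

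**Lemma 7** *Let $F$ and $z^*$ be real analytic, let one time $t_1\in\mathbb I$ be regular, and let every $F_\ell$ have full rank on $\mathbb I$. Then there are $Q$, $B$ and a scalar $\delta$, analytic near the whole path, such that $\delta[z^*](t_1)\ne0$ and*

$$LQ\equiv\delta\partial+B\tag{8}$$

*at every time, with analytic factors in the congruence. In particular, part 1 of Hypothesis 3 holds on $\mathbb I$.*

*Proof* The construction in Theorem 4 uses only ring operations, total derivatives, and division by functions that do not vanish at the base point. It gives $PL^\dagger\equiv\partial+B_1$ at $t_1$, where the coefficients of $P$ and $B_1$ are rational in the variables and in the partial derivatives of $F$. Let $\delta$ be a common denominator that is nonzero at the base point over $t_1$.

The coefficients of $\delta PL^\dagger-\delta\partial-\delta B_1$ are analytic near the whole path. For large $\ell$ they vanish on $\mathbb L_\ell$ near the base point over $t_1$. Near the path, $\mathbb L_\ell$ is an analytic manifold, and the path lies in one connected component of it. By the identity theorem the coefficients vanish on that component. They are therefore locally analytic combinations of the components of $F_\ell$. This proves (4), and taking adjoints gives (8). The zeros of the nonzero analytic function $\delta[z^*]$ have finite order. □

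Part 2 of Hypothesis 3 makes $L[z^*]P_0^\dagger$ monic up to sign. Then $L[z^*]$ is surjective on germs, and every $F_\ell$ has full rank. Hence, **if $F$ and $z^*$ are analytic and one time is regular, Hypothesis 3 reduces to its linear second part.**

## 4 Necessary conditions

From now on, $L\zeta$ means $L[z^*]\zeta$. The derivatives at $z^*$ of the cost and of the boundary map in (3) are denoted by $\mathcal J'$ and $h'$.

### 4.1 General nonlinear problems

**Lemma 8** *Under Hypothesis 3, $L[z^*]$ has a right inverse $R$ on $C^\infty(\mathbb I,\mathbb R^m)$, given by (9) below with $z=z^*$. For any smooth solutions $\zeta_1,\dots,\zeta_j$ of $L\zeta=0$ on $\mathbb I$, there is a smooth family $z(\sigma)$ of solutions of (2) with $z(0)=z^*$ and $z_{\sigma_i}(0)=\zeta_i$. Every germ at $\underline t$ of a solution of $L\zeta=0$ extends to a solution on $\mathbb I$.*

*Proof* Cover $\mathbb I$ by finitely many intervals on which the identities of Theorem 5 hold. Multiply them from the left by powers of $\partial$ to obtain a common positive order, and then by a partition of unity in $t$. Adding them, taking adjoints and adjusting the sign gives

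$$LQ=S+\mathcal E$$

near the whole path. Here $S$ is monic, and the coefficients of $\mathcal E$ have the form $c^TF_\ell$. Define

$$R(z)g=Q[z]f,\qquad S[z]f=g,\tag{9}$$

where $f$ has zero initial data at $\underline t$. Then $L[z]R(z)g=g+\mathcal E[z]f$. The last term has the form $\mathcal Q(z)\{F[z],g\}$, and all these maps are smooth and tame. This gives the right inverse, and Theorem 2 gives $z(\sigma)=\Gamma(\sum\sigma_i\zeta_i)$.

For the last assertion, take a cutoff function $\chi$ equal to one near $\underline t$. Then $L(\chi\zeta)$ and $RL(\chi\zeta)$ vanish near $\underline t$, so $\chi\zeta-RL(\chi\zeta)$ is the required extension. □

**Theorem 9** *Let $z^*$ be a local minimizer of (1)–(3) in $C^\infty(\mathbb I,\mathbb R^N)$, and let Hypothesis 3 hold. Then there are $(\alpha_0,\gamma)\ne0$ with $\alpha_0\ge0$ and $\gamma\in\mathbb R^q$, a function $\lambda\in C^\infty(\mathbb I,\mathbb R^m)$, an integer $s$ and vectors $\underline\beta,\bar\beta$ such that, along $z^*$ and with $\mathcal G=\alpha_0\mathcal M+\gamma^Th$,*

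$$\begin{aligned}
\text{(a)}\quad&\tfrac d{dt}(F_{\dot z}^T\lambda)=F_z^T\lambda+\alpha_0\mathcal K_z^T&&\text{on }\mathbb I,\\
\text{(b)}\quad&F_{\dot z}^T\lambda=\mathcal G_{z(\underline t)}^T+F_{s;z}^T\underline\beta,\qquad F_{s;\dot z,\dots,z^{(s+1)}}^T\underline\beta=0&&\text{at }\underline t,\\
\text{(c)}\quad&F_{\dot z}^T\lambda=-\mathcal G_{z(\bar t)}^T-F_{s;z}^T\bar\beta,\qquad F_{s;\dot z,\dots,z^{(s+1)}}^T\bar\beta=0&&\text{at }\bar t.
\end{aligned}\tag{10}$$

*If $h'$ maps $\ker L$ onto $\mathbb R^q$, then one can take $\alpha_0=1$, and $\gamma$ and $\lambda$ are then unique. This is the case if $\underline t$ is regular, $h$ depends only on $z(\underline t)$, and $h_{z(\underline t)}T_2$ has full row rank.*

*Proof* Suppose that $(\mathcal J',h')$ maps $\ker L$ onto $\mathbb R^{1+q}$. Lemma 8 and the inverse function theorem then give feasible functions arbitrarily close to $z^*$ with smaller cost, which is impossible. Hence there is $(\alpha_0,\gamma)\ne0$, with $\alpha_0\ge0$, such that $\phi=\alpha_0\mathcal J'+\gamma^Th'$ vanishes on $\ker L$. Put $\Lambda=-\phi\circ R$. Since $\zeta-RL\zeta\in\ker L$, we have

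$$\alpha_0\mathcal J'\zeta+\gamma^Th'\zeta+\Lambda(L\zeta)=0\quad\text{for all }\zeta.\tag{11}$$

After integration by parts, $\phi(Qf)$ is an integral of $f$ against a smooth function, plus finitely many derivatives of $f$ at the end points. The equation $Sf=g$ and variation of constants therefore give

$$\Lambda(g)=\int_{\underline t}^{\bar t}\lambda^Tg\,dt+\underline\beta^Tg_s(\underline t)+\bar\beta^Tg_s(\bar t),\qquad g_s=(g,\dot g,\dots,g^{(s)}),\tag{12}$$

with smooth $\lambda$. Insert (12) in (11) and integrate by parts. Variations supported in the interior give (10a). Varying the derivatives of $\zeta$ at the end points gives (10b) and (10c). Conversely, (10) implies (11).

If $h'(\ker L)=\mathbb R^q$, then $\alpha_0=0$ would force $\gamma=0$. For $\alpha_0=1$, the restriction of (11) to $\ker L$ determines $\gamma$, and the surjectivity of $L$ determines $\Lambda$. The final assertion follows from the last statements of Theorem 4 and Lemma 8. □

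The terms with $\underline\beta$ and $\bar\beta$ account for the explicit and hidden constraints at the end points. For smooth minimizers, Theorem 9 extends [11, Theorem 18]. With only initial conditions as above, its normal form needs regularity at $\underline t$ alone, together with Hypothesis 3. Also, no range condition on the terminal cost, as in [11, Theorem 14], is assumed.

### 4.2 A maximum principle

We now add a restricted control $u$ with values in an arbitrary set $\mathcal U$. We split $z=(x,y)$, where $x$ contains the differentiated variables and $y$ contains the algebraic variables and any unrestricted controls. The problem is to minimize (1), with integrand $\mathcal K(t,x,y,u)$, subject to (3) and

$$F(t,x,y,u,\dot x)=0,\qquad u(t)\in\mathcal U.\tag{13}$$

A *process* is a solution of (13) with continuous $x$ that is smooth on each of finitely many closed pieces of $\mathbb I$. Local optimality refers to the uniform norm for $x$ and the $L^1$ norm for $(y,u)$.

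Given a process $(z^*,u^*)$, the *frozen equation* on each piece is (13) with $u=u^*(t)$. We write $L$ for its linearization and $\xi$ for the $x$-part of a variation $\zeta$. Hidden constraints restrict the values that can be compared with the optimal ones, which leads to the following definition.

**Definition 10** An interior time $\tau$ *admits switching* if there is a smooth $\varphi(t,x)$ near $(\tau,x^*(\tau))$, possibly with no components, such that $\varphi_x$ has full row rank and, on both sides of $\tau$,

1. $\varphi\equiv0$ for the frozen equation;
2. every vector in $\ker\varphi_x(\tau,x^*(\tau))$ is the value $\xi(\tau)$ of a one-sided local solution of $L\zeta=0$.

We fix one $\varphi$ for each such $\tau$. A triple $(y,u,v)$ is *admissible* at $\tau$ if it is the value at $(\tau,x^*(\tau))$ of a smooth map $(Y,U,V)$, defined locally on the *state manifold* $\{\varphi=0\}$, with

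$$F(t,x,Y,U,V)=0,\qquad\varphi_t+\varphi_xV=0,\qquad U\in\mathcal U.$$

A regular time inside a piece admits switching if $[I\ \ 0]T_2$ has constant rank on $\mathbb L_\mu$. Indeed, the projection of $\mathbb L_\mu$ to $(t,x)$ then has the constant rank $1+\operatorname{rank}[I\ \ 0]T_2$. Its local image is the state manifold, and property 2 follows from Theorem 4. For $N=m$ this rank condition is automatic, because $T_2$ has $d$ columns and $F_{\dot x}[I\ \ 0]T_2$ has rank $d$.

**Theorem 11** *Let $(z^*,u^*)$ be a locally optimal process. Assume that the frozen equation satisfies Hypothesis 3 on each piece and that the breakpoints admit switching. Then there are $(\alpha_0,\gamma)\ne0$ with $\alpha_0\ge0$, a piecewise smooth $\lambda$ and vectors $\underline\beta,\bar\beta$ satisfying (10), with (10a) holding on each piece. The function $p=F_{\dot x}^T\lambda$ has the following properties.*

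1. *Its jump at each breakpoint lies in the range of $\varphi_x^T$.*
2. *At every other time $\tau$ that admits switching, and for every admissible $(y,u,v)$,*
$$p(\tau)^Tv-\alpha_0\mathcal K(\tau,x^*(\tau),y,u)\le p(\tau)^T\dot x^*(\tau)-\alpha_0\mathcal K(\tau,z^*(\tau),u^*(\tau)).\tag{14}$$

*Proof* We combine Lemma 8 with needle variations generated by feedbacks; compare [2]. A *needle* $\nu$ is an admissible triple $(y_\nu,u_\nu,v_\nu)$ at a time $\tau_\nu$ as in assertion 2. Let $\Delta_\nu\mathcal K$ be the value of $\mathcal K$ at the needle minus its value on the optimal process.

Let $\mathcal V$ be the convex cone of pairs $(\zeta,\varepsilon)$ of the following kind. The weights $\varepsilon_\nu\ge0$ vanish for all but finitely many needles. The function $\zeta$ is a piecewise smooth solution of $L\zeta=0$ whose breakpoints admit switching, and

$$\xi(\tau+)-\xi(\tau-)=\sum_{\tau_\nu=\tau}\varepsilon_\nu\big(v_\nu-\dot x^*(\tau)\big)\quad\text{for all interior }\tau.\tag{15}$$

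Put $\Theta(\zeta,\varepsilon)=(\mathcal J'\zeta+\sum\varepsilon_\nu\Delta_\nu\mathcal K,\ h'\zeta)$.

*Step 1: Realizing the variations.* Take finitely many $(\zeta^i,\varepsilon^i)\in\mathcal V$. Cut $\mathbb I$ at all breakpoints and needle times involved. On the piece starting at a cut $\tau$, choose auxiliary solutions of $L\zeta=0$ whose values $\xi(\tau)$ form a basis of $\ker\varphi_x$. They exist by Definition 10 and Lemma 8.

Lemma 8 gives solutions $z(\sigma,\omega)$ of the frozen equations on the pieces. Their derivatives at zero with respect to $\sigma_i$ are the $\zeta^i$, and those with respect to $\omega$ are the auxiliary solutions. Near each cut they lie on the state manifold.

For $\sigma\ge0$, start from the left limit of $x(\sigma,\omega)$ at a cut $\tau$. Follow in turn the fields $(1,V_\nu)$ of the needles at $\tau$ for the times $\sum_i\sigma_i\varepsilon_\nu^i$, using the values $(Y_\nu,U_\nu)$. After a total time $e$, this reaches a point $\hat x$ on the state manifold. We obtain a process if the right-hand piece satisfies $x(\sigma,\omega)(\tau+e)=\hat x$ at every cut.

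Both points lie on the state manifold at the same time, so it suffices to match their orthogonal projections onto $\ker\varphi_x(\tau,x^*(\tau))$. These matching equations extend smoothly to all small $(\sigma,\omega)$. At zero, their Jacobian with respect to $\omega$ is block triangular with invertible diagonal blocks. Their Jacobian with respect to $\sigma$ vanishes by (15). They thus have a smooth solution $\omega=O(|\sigma|^2)$.

The resulting processes tend to $(z^*,u^*)$ as $\sigma\to0$. Along them, $(\mathcal J-\mathcal J(z^*,u^*),h)$ is the restriction of a smooth function of $\sigma$ with linear part $\sum\sigma_i\Theta(\zeta^i,\varepsilon^i)$.

*Step 2: Separation.* Suppose that $\Theta(\mathcal V)+(\mathbb R_+\times\{0\})=\mathbb R^{1+q}$. Finitely many elements of $\mathcal V$ then suffice to generate this cone. Apply Step 1 to them and add a slack variable $\sigma_0\ge0$ to the cost. The derivative of the resulting map sends the nonnegative orthant onto $\mathbb R^{1+q}$, so $(-1,0)$ has a strictly positive preimage. By the implicit function theorem, the map takes the value $(-\epsilon,0)$ at small positive parameters for all small $\epsilon>0$. This contradicts optimality.

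The cone therefore lies in a half-space. So there is $(\alpha_0,\gamma)\ne0$ with $\alpha_0\ge0$ and $(\alpha_0,\gamma^T)\Theta\ge0$ on $\mathcal V$.

*Step 3: The adjoint.* Consider variations that are smooth on the original pieces. The functional $\phi=\alpha_0\mathcal J'+\gamma^Th'$ vanishes on the solutions of $L\zeta=0$ with continuous $\xi$. Hence there are vectors $\pi_j$, one for each breakpoint $t_j$, such that

$$\tilde\phi(\zeta)=\phi(\zeta)+\sum_j\pi_j^T\big(\xi(t_j+)-\xi(t_j-)\big)$$

vanishes on all solutions. Apply the argument for Theorem 9 to $\tilde\phi$ on each piece. It gives $\tilde\phi+\Lambda\circ L=0$, with $\Lambda$ piecewise of the form (12), and hence (10).

Test the resulting end conditions at $t_j$ with one-sided local solutions of $L\zeta=0$. This gives $p(t_j\pm)^T\xi=\pi_j^T\xi$ for all $\xi\in\ker\varphi_x$, which proves assertion 1.

*Step 4: The maximum condition.* Given a needle at $\tau$, we have $v-\dot x^*(\tau)\in\ker\varphi_x$. Choose a solution $\zeta$ that vanishes before $\tau$ and has $\xi(\tau+)=v-\dot x^*(\tau)$. At later breakpoints, linearizing $\varphi\equiv0$ gives $\varphi_x\xi=0$, so $\zeta$ can be continued with continuous $\xi$. With weight one on the needle, this is an element of $\mathcal V$.

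Let $\chi$ be a cutoff function equal to one near $\tau$ and supported inside its piece. Then $(1-\chi)\zeta$ is smooth on the original pieces. Step 3 and (10a) yield

$$\phi(\zeta)=\int_\tau^{\bar t}\big(\lambda^TL(\chi\zeta)+\alpha_0\mathcal K_z\chi\zeta\big)\,dt=-p(\tau)^T\big(v-\dot x^*(\tau)\big).$$

The inequality of Step 2 is now (14). □

For the reduced system $\dot x=\mathcal L(t,x,u)$, $y=\mathcal R(t,x,u)$ of [11], the function $\varphi$ has no components and every $u\in\mathcal U$ gives an admissible triple. We thus recover the maximum principle of [11, Theorem 20] for smooth data and piecewise smooth optimal controls.

### 4.3 Analytic problems with a singular adjoint

For analytic problems we can drop part 2 of Hypothesis 3 if we admit more general multipliers. Let $\Omega_\rho=\{t\in\mathbb C:\operatorname{dist}(t,\mathbb I)<\rho\}$. Let $X_\rho$ be the space of bounded holomorphic vector functions on $\Omega_\rho$ that are real on the real axis, with the supremum norm $\|\cdot\|_\rho$. The real analytic functions on $\mathbb I$ form $\mathcal O=\bigcup_\rho X_\rho$. An *analytic functional* is a linear form on $\mathcal O$ that is bounded on every $X_\rho$.

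**Theorem 12** *Let $F$ be real analytic, and let $z^*$ be a real analytic local minimizer of (1)–(3) in the $C^\infty$ topology. If at least one time in $\mathbb I$ is regular, then there is $(\alpha_0,\gamma,\Lambda)\ne0$, with $\alpha_0\ge0$ and an analytic functional $\Lambda$, such that (11) holds for all analytic $\zeta$.*

The proof combines an index computation as in [15] with a Newton iteration as in [22].

*Proof* If some $F_\ell$ fails to have full rank at some $t_0$, take a nonzero left null vector $\beta$ of its Jacobian. Then $\alpha_0=0$, $\gamma=0$ and $\Lambda(g)=\beta^Tg_\ell(t_0)$ satisfy (11).

Otherwise, Lemma 7 gives $LQ=S+\mathcal E$ with $S=\delta\partial+B$. By compactness, the coefficients of $\mathcal E$ are bounded by a multiple of $|F_\ell|$ in a complex neighborhood of the path, for some $\ell$. Put $\mathbf L[z]=(L[z],\mathcal J'(z),h'(z))$. We take $\rho$ so small that $z^*$ and all coefficients along it are holomorphic near $\overline\Omega_{2\rho}$, and that all zeros of $\delta[z^*]$ there lie on $\mathbb I$. Let $r$ be their number, counted with multiplicity.

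*Step 1: Finite codimension.* Let $X^1_\rho=\{f\in X_\rho:\dot f\in X_\rho\}$. Differentiation maps $X_\rho^1$ onto $X_\rho$ with a kernel of dimension $m$. Multiplication by $\delta[z^*]$ has index $-mr$, and the inclusion $X_\rho^1\subset X_\rho$ is compact. Hence $S[z^*]:X_\rho^1\to X_\rho$ is Fredholm of index $m-mr$, and its kernel has dimension at most $m$.

It follows that $\mathbf L[z^*]Q[z^*]:X^1_\rho\to X_\rho\times\mathbb R^{1+q}$ has closed range of codimension at most $mr+q+1$, for every small $\rho$. Its range on $\mathcal O$ therefore has finite codimension. Any linear form annihilating this range is bounded on each $X_\rho\times\mathbb R^{1+q}$. It remains to show that $\mathbf L[z^*]:\mathcal O\to\mathcal O\times\mathbb R^{1+q}$ is not onto.

*Step 2: An approximate inverse.* Suppose that it is onto. Choose finitely many $\zeta_i\in\mathcal O$ such that it is still onto when restricted to the functions

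$$w=Q[z]f+\sum c_i\zeta_i\tag{16}$$

with $z=z^*$. Decrease $\rho$ so that the $\zeta_i$ are holomorphic near $\overline\Omega_{2\rho}$. Define

$$T_z(f,c)=\Big(S[z]f+\sum c_iL[z]\zeta_i,\ \mathcal J'(z)w,\ h'(z)w\Big).$$

An analytic solution of $S[z^*]f=g$ with $g\in X_\rho$ continues along the rays normal to $\mathbb I$, since the equation is nonsingular off $\mathbb I$. By Gronwall's inequality it belongs to $X_\rho^1$. Thus $T_{z^*}$, with $f\in X_\rho^1$, maps onto $X_\rho\times\mathbb R^{1+q}$.

Let $\ell_0$ exceed the order of all derivatives of $z$ that occur. Let $\rho\le\rho'\le2\rho$, and let the derivatives of $z-z^*$ up to order $\ell_0$ be bounded by a small $\eta$ on $\Omega_{\rho'}$. Then $T_z$ is close to $T_{z^*}$ in operator norm, so it is onto with uniformly bounded preimages. Moreover, $|\delta[z]|$ is bounded below outside $\Omega_{\rho/2}$, so the same continuation argument applies to $S[z]$. For every $g\in X_{\rho'}\times\mathbb R^{1+q}$ we obtain $w$ of the form (16) with

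$$\mathbf L[z]w=g+(\mathcal E[z]f,0,0),\qquad\|f\|_{\rho'}+|c|\le C\|g\|_{\rho'},\tag{17}$$

where $C$ does not depend on $z$ or $\rho'$.

*Step 3: Iteration.* For $\epsilon>0$ put $\mathcal F(z)=(F[z],\ \mathcal J(z)-\mathcal J(z^*)+\epsilon,\ h)$. Let $\rho_j=\rho(1+2^{-j})$ and $z_0=z^*$. Set $z_{j+1}=z_j+w_j$, where $w_j$ is given by (17) with $z=z_j$, $\rho'=\rho_j$ and $g=-\mathcal F(z_j)$. Write $e_j=\|\mathcal F(z_j)\|_{\rho_j}$, so that $e_0=\epsilon$.

With a larger constant $C$, Cauchy's estimates bound the derivatives of $w_j$ up to order $\ell_0$ on $\Omega_{\rho_{j+1}}$ by $C^{j+1}e_j$. The term $\mathcal E[z_j]f$ and the Taylor remainder are both quadratic in $e_j$, and the same estimates give $e_{j+1}\le C^{j+1}e_j^2$. Hence

$$C^{j+2}e_j\le(C^2\epsilon)^{2^j}.$$

For small $\epsilon$ the corrections sum to $O(\epsilon)$, so by induction the iterates respect the bound $\eta$. They converge to a zero $z$ of $\mathcal F$ with $\|z-z^*\|_\rho=O(\epsilon)$. This function is feasible and has cost $\mathcal J(z^*)-\epsilon$, which contradicts local minimality. □

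## 5 Examples

**Example 13** A vehicle with speed $v$, turning rate $\omega$ and prescribed lateral position $c(t)$ is described by

$$\dot x_1=v\cos\theta,\qquad\dot x_2=v\sin\theta,\qquad\dot\theta=\omega,\qquad x_2=c(t).$$

Consider any solution with $v\cos\theta\ne0$. For $z=(x_1,x_2,\theta,v,\omega)$ we have

$$L^\dagger\lambda=\big(-\dot\lambda_1,\ \ \lambda_4-\dot\lambda_2,\ \ v\lambda_1\sin\theta-v\lambda_2\cos\theta-\dot\lambda_3,\ \ -\lambda_1\cos\theta-\lambda_2\sin\theta,\ \ -\lambda_3\big).$$

Components one, five, three and two express $\dot\lambda_1,\lambda_3,\lambda_2,\lambda_4$ in turn through $\lambda_1$ and derivatives of $L^\dagger\lambda$. So Hypothesis 3 holds with $\delta=1$.

The solutions of the linearized equation have $\Delta x_2=0$ and $\Delta\theta=-(\tan\theta/v)\Delta v$, while the values of $\Delta x_1$ and $\Delta v$ are free. The rank of $F_{\dot z}$ on these values drops from two to one where $\dot c=v\sin\theta$ vanishes. By Theorem 4, an isolated zero of $\dot c$ is not regular for any $\mu$. Theorem 9 applies across such times, whereas the hypothesis of [11] fails.

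**Example 14** Let $F=y\dot x-x-ty$ on $[-1,1]$, with $z^*=0$. Then

$$L^\dagger\lambda=\big(-\lambda-\tfrac d{dt}(y\lambda),\ (\dot x-t)\lambda\big).$$

Part 1 holds with $k=0$, $\delta=\dot x-t$ and $r\le1$. Since $F_x=-1$, Theorem 5(ii) gives part 2.

No time is regular. Indeed, the first row of $M$ vanishes at each base point. The equation $F_\mu=0$ can be solved locally for $x,\dots,x^{(\mu)}$, so $\mathbb L_\mu$ contains nearby points with $y\ne0$. At these points $M$ has full row rank.

**Example 15** On $[-1,1]$, consider a real unknown $p$ and an unknown $w$ with values in $\mathbb C\cong\mathbb R^2$. Minimize $p(1)$ subject to

$$\dot p=0,\qquad w+i\,a(t,p)\,\dot w=p^2t,$$

where either $a=p(t^2-1)$ or $a=t^2-p^2$.

There is no $C^1$ solution with $0<|p|<1$. To see this, substitute $t=\tanh s$ in the first case and $t=p\tanh s$ in the second. Both give $w-ipw_s=c\tanh s$ with $c\ne0$. The function $v=w_s$ tends to zero as $|s|\to\infty$ and satisfies

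$$\frac d{ds}\big(e^{is/p}v\big)=\frac{ic}p\,\frac{e^{is/p}}{\cosh^2s}.$$

This is impossible, because

$$\int_{\mathbb R}\frac{e^{is/p}}{\cosh^2s}\,ds=\frac{\pi/p}{\sinh(\pi/(2p))}\ne0.$$

Hence $z^*=0$ is a local minimizer. In both cases the constant variation $(\Delta p,\Delta w)=(1,0)$ lies in $\ker L$, so (11) forces $\alpha_0=0$. There is no boundary condition, and the conclusion of Theorem 9 fails.

In the first case, $L\zeta=(\Delta\dot p,\Delta w)$. Part 2 of Hypothesis 3 holds, so part 1 cannot be omitted. Since $L$ is onto on analytic functions, (11) also forces $\Lambda=0$. Thus the regular time in Theorem 12 cannot be omitted either.

In the second case, every $t\ne0$ is regular, and part 1 holds with $k=1$ and $\delta=t^2-p^2$. So part 2 cannot be omitted, even at a single time.

Here $L=\operatorname{diag}(\partial,\,1+it^2\partial)$ has dense range in $C^\infty$. Indeed, modulo the range of $1+it^2\partial$, any $g$ equals $(-it^2\partial)^kg=O(t^{k+1})$ for every $k\ge1$. This is a $C^k$ limit of functions vanishing near $0$, and those lie in the range. Hence no nonzero distribution $\Lambda$ satisfies (11). A multiplier as in Theorem 12 is the analytic functional

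$$\Lambda(g_1,g_2)=\operatorname{Re}\sum_{j\ge1}\frac{i^{\,j-1}g_2^{(j)}(0)}{j!\,(j-1)!}.$$

It annihilates $(0,\,t^j+ijt^{j+1})$ and its complex multiples for every $j\ge0$.

## 6 Conclusions

For smooth data and smooth minimizers, the constant rank conditions in the necessary conditions of [11] can be replaced by finite type together with a condition on the adjoint of the linearization. The resulting optimality system uses the original data and holds across singular points. With state manifolds at the breakpoints and at the times of comparison, a maximum principle follows for piecewise smooth processes. For an analytic DAE and an analytic minimizer, one regular time gives a Fritz John rule with an analytic functional. We have not treated minimizers of finite smoothness or the numerical solution of (10).
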